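# Unreachable Subgoals for Optimal Reach in Recursive Self-Model Planning

Claude

*Autonomous unpublished manuscript*

| State $t$, with latent $(t,t^2,t^3)$ | 1 (start) | 2 | 3 (pit) | 4 (goal) | 5 (pit) |
|---|---|---|---|---|---|
| Squared distance to the goal | 4203 | 3284 | 1419 | 0 | 3803 |
| Squared distance to $(4080,-1873,294)$, minus a constant | 953 | −4 | 129 | −16 | 1577 |

*Table 1. **Arriving by aiming elsewhere.** The route is $1\to2\to4$, and states 1 and 2 also lead to two absorbing pits. A one-step greedy planner aimed at the goal falls into pit 3. Aimed at a point far from every state, it follows the route and stops on the goal.*

## Abstract

A self-model predicts where a lower-level planner lands when given a subgoal. With horizon $H$ at the bottom and $M$ subgoals per plan, $K$ levels of self-models are known to reach every goal within $HM^K$ steps. That guarantee uses only subgoals that are reached, although a self-model also predicts the landing of a miss. We ask how much a hierarchy can gain by missing on purpose, and we answer exactly for deterministic dynamics and exact search. Let each pursuit replan while its latent distance keeps falling. With Euclidean distance in $n$ latent dimensions, the largest radius that can be guaranteed is

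$$H\,\big(M\lceil n/2\rceil\big)^K .$$

One encoder attains this radius in every environment, and there is an environment where no encoder exceeds it. If subgoals must be reached, the optimum stays at $HM^K$ in every dimension. Under $\ell_1$ distance the gain vanishes in sufficiently large environments, but with $N$ states a random encoder still gains a factor $\Omega(n/\log N)$ per level. The whole gain depends on pursuits whose hindsight relabels are false.

## 1. Introduction

A hierarchical latent planner passes points of latent space from one level to the next. When the lower level cannot reach them, this is usually treated as a defect. Existing methods penalize such subgoals [3], constrain the proposals [4], or substitute recorded frames [5].

He et al. [1] give the upper level a *self-model*, which predicts the landing of the planner below for any subgoal. They prove that a calibrated hierarchy of depth $K$ has planning radius exactly $HM^K$. Their lower bound chains subgoals that are all reached, so a yes-or-no reachability predictor would serve equally well. Their upper bound counts the steps that a pursuit is allowed. The theorem therefore leaves open whether knowing *where a miss lands* can add reach.

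We show that it can, and by how much. A subgoal ranks all states by their distance to it, and a planner that descends this distance follows the ranking. A point off the state manifold can put several chosen states at the top of the ranking in a chosen order (Table 1). The planner then walks through them and stops on the last. The self-model predicts the whole walk in one evaluation, and the construction can be repeated at each level.

The paper makes three contributions.

- A **larger radius at the same depth and rollout length**. A fixed encoder gives radius $H(M\lceil n/2\rceil)^K$ in every environment (Theorem 1). For $n=8$ and $K=3$, this is 64 times $HM^K$.
- A **matching limit for every encoder**, including one designed for the environment (Theorem 2). The same theorem shows that longer pursuits alone add nothing: with reached subgoals, the guaranteed radius remains $HM^K$.
- A **finite-size analysis** for frozen encoders, which covers the $\ell_1$ energy of [1]. The factor per level lies between $\Omega(Mn/\log N)$ and $O(Mn)$ (Theorem 3).

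## 2. Related Work

**Landing Models.** Besides [1], the closest work is LAPA [2], which also plans through a model of its own controller. Its Proposition 3 considers a controller that covers a fixed fraction of the commanded displacement, and shows that commanding a point beyond the goal cancels the shortfall. The observation that the best command can differ from the desired landing is theirs. Their result concerns one segment of a linear model, whereas ours determines the optimal reach over all environments and depths.

**Recursive Subgoal Planning.** Composed option models [6], sub-goal trees [7] and transitive value learning [8] multiply the horizon by the number of pieces joined at each level. Feudal networks [9] and the option keyboard [10] use a vector as a direction or a reward instead of a destination. We keep the distance-minimizing planner and measure how much of a route one vector can convey to it.

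**Neighborly Point Sets.** The geometry behind Theorem 1 is classical: the moment curve yields neighborly polytopes [11] and neighborly Voronoi diagrams [12]. Related limits on top-ranked sets arise in retrieval [13]. Random point sets are neighborly up to a logarithmic loss [14], and the aim in Theorem 3 is the least-squares certificate of sparse recovery [15]. Greedy embeddings [16] study a flat planner aimed at its true destination. What is new here is the link between neighborliness and recursive reach, together with its exact converse.

**Lower-Bound Tools.** Theorem 2 combines Ramsey arguments in the style of Erdős and Szekeres [17] with a sparse random construction in the style of Erdős [18]. Fox et al. [19] also use sparse hypergraphs that behave like complete ones under every embedding. Theorem 3(ii) uses the sampling argument for $\varepsilon$-nets [20].

## 3. Method

### 3.1 Setting

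An environment is a finite directed graph on a set $S$ of $N$ states. An action follows an edge or stays in place, and $D(z,g)$ is the length of a shortest path from $z$ to $g$. An encoder is an injective map $E:S\to\mathbb R^n$. An *aim* is any point $a\in\mathbb R^n$, and it assigns each state the energy

$$e_a(s)=\|E(s)-a\|. \tag{1}$$

We consider the Euclidean norm and polyhedral norms, those of the form $\|x\|=\max_{u\in U}\langle u,x\rangle$ for a finite set $U$. The $\ell_1$ norm is polyhedral. As in the exact setting of [1], the world model is perfect, self-models are calibrated, and search is exact.

### 3.2 Recursive Planning

A plan of Level 0 consists of at most $H$ actions. For $k\ge1$, the self-model $P_k(z,a)$ is the state where the planner $\pi_{k-1}$ lands when it pursues $a$ from $z$. A plan of level $k$ consists of at most $M$ aims, with rollout

$$z_0=z,\qquad z_i=P_k(z_{i-1},a_i). \tag{2}$$

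Write $O_k(z)$ for the set of final states of level-$k$ plans from $z$.

To pursue $a$, the planner $\pi_k$ finds a plan whose final state minimizes $e_a$, with ties broken by any fixed rule. If the plan does not strictly lower the energy, the pursuit stops. Otherwise the planner executes the plan and plans again. We call one executed plan a *leg* and allow at most $B\in\{1,2,\dots,\infty\}$ legs per pursuit.

The choice $B=1$ gives the budgets in the reach theorem of [1]. With $B=\infty$, Level 0 is the flat planner of their Proposition S1.

We call this the *free* hierarchy. The *arrival-only* hierarchy is defined in the same way, except that it admits a plan only if $E(z_i)=a_i$ for every $i$. It idealizes the preference for reachable subgoals, and it needs only a reachability predictor.

The *radius* of a hierarchy is the supremum of the integers $r$ such that $\pi_K$, aimed at $E(g)$, lands on $g$ from every $z$ with $D(z,g)\le r$. The *guaranteed radius* is the minimum over environments of the radius under the best encoder.

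### 3.3 Aims That Spell Routes

An aim $a$ *spells* a sequence $s_1,\dots,s_\ell$ of distinct states if

$$e_a(s_\ell)<\dots<e_a(s_1)<e_a(s)\quad\text{for every other state } s. \tag{3}$$

Suppose the planner is one leg from $s_1$ and each $s_i$ is one leg from $s_{i+1}$. Then every leg ends further along the sequence, and the pursuit lands on $s_\ell$. One call has done the work of $\ell$ calls.

### 3.4 Planning Radius Analysis

All proofs are in Supplementary Sec. A.

**Theorem 1 (Reach of free aims).** *Let the energy be Euclidean and let $L=\min(B,\lceil n/2\rceil)$. Give the states distinct numbers $t_s>0$ and set $E(s)=(t_s,t_s^2,\dots,t_s^n)$. In every environment on these states, the free hierarchy of depth $K$ has radius at least $H(ML)^K$. If $B=L$, it reaches each goal within this distance in at most $H(ML)^K$ steps.*

The encoder ignores the dynamics, and a rollout still takes at most $M$ self-model evaluations. An encoder fitted to the dynamics cannot improve the guarantee.

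**Theorem 2 (Optimality).** *Fix $n,H,M,K,B$ and the norm. Let $L=\min(B,\lceil n/2\rceil)$ for the Euclidean norm and $L=1$ for a polyhedral norm. There is a finite environment in which, for every encoder and every tie rule, the free hierarchy has radius at most $H(ML)^K$ and the arrival-only hierarchy has radius at most $HM^K$.*

Every encoder gives both hierarchies radius at least $HM^K$, so all entries of Table 2 are exact.

| Energy | Arrival-only | Free |
|---|---|---|
| Euclidean | $HM^K$ | $H\big(M\min(B,\lceil n/2\rceil)\big)^K$ |
| Polyhedral, including $\ell_1$ | $HM^K$ | $HM^K$ |

*Table 2. **Guaranteed radius.** A gain needs repeated legs, missed subgoals and at least three latent dimensions together.*

**Finite Environments.** The environment of Theorem 2 is very large compared with $n$. At moderate sizes, $\ell_1$ energy also gains from free aims.

**Theorem 3 (Frozen encoders).** *Let the energy be $\ell_1$ or Euclidean, let $N\ge2$, and consider the free hierarchy.*

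*(i) Let $L\le\min\big(B,\,n/(80\ln N)\big)$ be a positive integer. In each environment, with probability at least $1-1/N$, a uniformly random map $E:S\to\{\pm1\}^n$ is an encoder with radius at least $H(ML)^K$.*

*(ii) Let $r=2H\big(M(4n+2)\big)^K$ and $N\ge4(r+2)^2$. There is a distribution over environments on $S$ under which every fixed encoder has radius at most $r$ with probability at least $3/4$.*

For $B=\infty$ and $\ln N=n^{o(1)}$, each level therefore multiplies the radius by $Mn^{1-o(1)}$. The depth sufficient for radius $r$ falls from $\log(r/H)/\log M$ to $(1+o(1))\log(r/H)/\log(Mn)$, up to rounding.

**Conflict with Hindsight.** Both [1] and [2] relabel a landing as a subgoal that the planner would have reached. These labels are all correct exactly when the self-model is idempotent:

$$P_k\big(z,E(P_k(z,a))\big)=P_k(z,a)\quad\text{for all } z,a. \tag{4}$$

A hierarchy satisfying (4) at every level lands where an arrival-only hierarchy lands (Proposition S6). Any advantage of free aims thus requires false hindsight labels. Table 1 contains one: the planner lands on state 4, yet it misses state 4 when aimed there.

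## 4. Conclusion

Predicting the landing gives a hierarchy more reach than predicting arrival. It lets one Euclidean subgoal stand for $\lceil n/2\rceil$ stepping stones, and this factor compounds across levels. No encoder guarantees more.

**Limitations.** The results are theoretical and assume deterministic dynamics and exact search. We do not show that a sampling-based search finds these aims or that a network learns their landings. The factor $M\lceil n/2\rceil$ never exceeds the search dimension $Mn$. The moment curve is poorly conditioned, although the aims of Theorem 3(i) have energy margin $1/L$ under $\ell_1$.

The upper bounds assume that legs are executed in full. Theorem 2 uses an irreversible environment of Ramsey-type size, and some irreversibility is necessary. The states of a connected undirected graph can be listed with consecutive states at most three steps apart [24]. Encoding each state by its position lets a flat planner with $H\ge3$ and $B=\infty$ reach every goal, possibly by a long route.

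# Supplementary Material

## A. Formal Analysis

Theorem 1 follows from Propositions S1 and S2, and Theorem 2 from Propositions S3–S5. Section A.4 proves Theorem 3, and Sec. A.5 treats hindsight.

### A.1 Standard Tools

Besides Ramsey's theorem and the Chernoff and Hoeffding inequalities, we use three published results.

- **Sign patterns** [21]. A list of $p\ge v$ real polynomials of degree at most $d$ in $v$ variables takes at most $(8edp/v)^v$ sign patterns in $\{-,0,+\}^p$.
- **Matrix Chernoff** [22]. Let $Y$ be a sum of independent positive semidefinite $\ell\times\ell$ matrices of norm at most $b$, and let $\mu=\lambda_{\min}(\mathbb EY)$. Then $\Pr[\lambda_{\min}(Y)\le\mu/2]\le\ell e^{-\mu/(8b)}$.
- **Affine families** ([23] with the Sauer–Shelah lemma). If $f_\theta(s)$ is affine in $\theta\in\mathbb R^d$ for each $s\in S$, there are at most $(N+1)^d$ distinct sets $\{s:f_\theta(s)<0\}$.

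### A.2 Recursive Reach

For each pair $z\ne y$ with $D(z,y)<\infty$, fix a shortest path. For $h\in\{1,\dots,N\}$, its *itinerary* at spacing $h$ lists the states at positions $h,2h,\dots$ before $y$, followed by $y$. It has $\lceil D(z,y)/h\rceil$ terms. We also count every one-term sequence as an itinerary. There are at most $N^3$ itineraries, and they do not depend on the encoder.

**Proposition S1 (Steering).** *Let $L\le B$, and suppose every itinerary with at most $L$ terms is spelled by some aim. Then $O_k(z)$ contains every state within distance $r_k=H(ML)^k$ of $z$, and the free hierarchy has radius at least $r_K$. For $L=1$, this holds for every encoder and also for the arrival-only hierarchy.*

*Proof.* The claim about $O_0$ is its definition. Assume the claim for $k-1$, and let $1\le D(z,y)\le Lr_{k-1}$. The itinerary $s_1,\dots,s_\ell=y$ at spacing $\min(r_{k-1},N)$ has $\ell\le L$ terms and does not contain $s_0=z$. Let $a$ spell it.

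Suppose $\pi_{k-1}$ pursues $a$ and stands at $s_i$ with $i<\ell$. By induction $s_{i+1}\in O_{k-1}(s_i)$. By (3), the minimizer of $e_a$ over this set is some $s_j$ with $j>i$, and it has lower energy than $s_i$. After at most $\ell\le B$ legs the planner stands at $s_\ell$, the global minimizer, and stops. Hence $P_k(z,a)=y$.

Chaining $M$ such calls covers distance $MLr_{k-1}=r_k$, which completes the induction. A goal $g$ within distance $r_K$ lies in $O_K(z)$ and uniquely minimizes $e_{E(g)}$, so the top level reaches it in one leg.

For $L=1$, the aim $E(y)$ spells $(y)$, and every call used above arrives. ∎

*Replanning after every call.* The proposition also holds if a level replans after each call, as in [1], with ties broken toward shorter plans and a budget of $LM$ calls. The tail of a plan remains a plan, so the target is always some $s_j$, and $j$ never decreases. While $j$ stays fixed, the plan shortens with each call. Within $M$ calls, either $j$ increases or the planner stands at $s_\ell$. The same argument applies at Level 0 with $LH$ actions.

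**Proposition S2 (Moment curve).** *Under the encoder and energy of Theorem 1, every sequence of $\ell\le\lceil n/2\rceil$ distinct states is spelled by some aim.*

*Proof.* Let $Q(t)=\sum_{i=1}^n t^{2i}$. The squared energy at parameter $t$ is $Q(t)-2\sum_i a_it^i+\|a\|_2^2$. Up to an additive constant, every polynomial $Q-p$ with $\deg p\le n$ therefore arises from an aim.

Let $t_1,\dots,t_\ell$ be the parameters of the sequence. Let $p$ be the polynomial of degree at most $2\ell-1\le n$ that matches $Q$ and $Q'$ at these points. For each $t>0$, the Hermite remainder formula gives some $\xi>0$ with

$$Q(t)-p(t)=\frac{Q^{(2\ell)}(\xi)}{(2\ell)!}\prod_{i=1}^{\ell}(t-t_i)^2 .$$

The derivative is positive, because $Q$ has nonnegative coefficients and degree $2n\ge2\ell$. So $Q-p$ vanishes on the sequence and is positive at every other state.

Choose $q$ of degree less than $\ell$ with $q(t_i)=i$. For small $\varepsilon>0$, the polynomial $Q-p-\varepsilon q$ equals $-\varepsilon i$ at $t_i$ and stays positive at the finitely many other states. Its aim satisfies (3). ∎

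*Proof of Theorem 1.* Propositions S1 and S2 give the radius. If $B=L$, induction shows that a level-$k$ leg takes at most $H(ML)^k$ steps, and the top level uses one leg. ∎

### A.3 Optimality

We build a small graph on which pursuits are short whenever its latents are suitably ordered. We then overlay random copies of it so that every encoder orders some copy in this way.

Let $L_*=\lceil n/2\rceil$ for the Euclidean norm and $L_*=1$ for a polyhedral norm, so that $L=\min(B,L_*)$. Set

$$R=H(ML)^K+1,\qquad m=(R+1)(n+3).$$

The *ladder* on a sequence $x_1,\dots,x_m$ of distinct states has *corridor states* $c_i=x_{1+i(n+3)}$ for $0\le i\le R$. Its other states are *pits*, so exactly $n+2$ pits follow each corridor state. It has an edge from $c_i$ to $c_{i+1}$ for $i<R$, and from each $c_i$ to every later pit. We write $x\prec y$ when $x$ precedes $y$ in the sequence.

Given an encoder, we color subsequences as follows.

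- *Polyhedral norm.* A pair $x\prec y$ is colored by the signs of $\langle u,E(y)-E(x)\rangle$ for $u\in U$.
- *Euclidean norm.* A triple $x\prec y\prec g$ is colored by the sign of $e_{E(g)}(x)^2-e_{E(g)}(y)^2$. A subsequence of $n+3$ states is colored by the sign vector of a nonzero linear dependence among its lifted points $\hat x=(1,E(x),\|E(x)\|_2^2)\in\mathbb R^{n+2}$.

To fix the dependence, form the matrix with these $n+3$ columns. Take the first nonsingular square submatrix of maximal size, in a fixed order, and the first column outside it. Cramer's rule gives a dependence whose nonzero entries are signed minors. Its sign vector is therefore determined by the signs of the minors.

A sequence is *homogeneous* if, for each size that is colored, all its subsequences of that size have the same color.

**Proposition S3 (Pits intervene).** *Let a ladder be homogeneous, and let $y_0\prec y_1\prec\dots\prec y_j$ be corridor states along which $e_a$ strictly decreases. Suppose that either (a) $j>L_*$, or (b) $j\ge2$ and $a=E(y_j)$. Then some pit $p\succ y_0$ has $e_a(p)<e_a(y_1)$.*

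*Proof.* *Polyhedral norm.* In both cases $j\ge2$. Take a pit $p$ between $y_1$ and $y_2$, and $u\in U$ with $e_a(p)=\langle u,E(p)-a\rangle$. By homogeneity, $\langle u,E(\cdot)\rangle$ is strictly decreasing, constant or strictly increasing along the ladder. In the first case,

$$e_a(p)<\langle u,E(y_1)-a\rangle\le e_a(y_1).$$

In the other two cases, $e_a(p)\le\langle u,E(y_2)-a\rangle\le e_a(y_2)<e_a(y_1)$.

*Euclidean norm, case (b).* Take a pit $p$ between $y_1$ and $y_2$. The triples $(y_0,y_1,y_j)$ and $(y_1,p,y_j)$ have the same color. Since $e_a(y_1)<e_a(y_0)$, it follows that $e_a(p)<e_a(y_1)$.

*Euclidean norm, case (a).* Let $\sigma$ be the common sign vector of the dependences. The coefficients of a dependence sum to zero, so $\sigma$ has entries of both signs. After negating all dependences if necessary, its number $b$ of positive entries satisfies

$$1\le b\le\lfloor(n+3)/2\rfloor=L_*+1\le j .$$

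Choose a subsequence of $n+3$ states with $y_{j-b+1},\dots,y_j$ in the positive positions and pits in all other positions. This is possible using only pits after $y_0$, since each of these corridor states has $n+2$ pits immediately before it and $n+2$ immediately after it.

The function $e_a(x)^2$ is linear in $\hat x$, so the dependence annihilates it. Hence an average of $e_a^2$ over $y_{j-b+1},\dots,y_j$, with positive weights, equals an average of $e_a^2$ over some of the chosen pits. Every term of the first average is at most $e_a(y_1)^2$, and the term of $y_j$ is strictly smaller. Some chosen pit therefore has energy below $e_a(y_1)$. ∎

A ladder contained in an environment is *clean* if its corridor is the only path from $c_0$ to $c_R$ in that environment.

**Proposition S4 (Short pursuits).** *Suppose the environment contains a clean homogeneous ladder, and $\pi_K$ aimed at $E(c_i)$ lands on $c_i$ from $c_0$. Then $i\le H(ML)^K$. For the arrival-only hierarchy, $i\le HM^K$.*

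*Proof.* By cleanness, the corridor is the only path from $c_0$ to $c_i$, so the whole execution follows it. Consider any pursuit within this execution, at level $k$ and with aim $a$. Let it start at $y_0$, and let its legs end at $y_1,\dots,y_j$. These are corridor states in increasing order with strictly decreasing energy.

Every pit after $y_0$ is one step from $y_0$. By the case $L=1$ of Proposition S1, it lies in $O_k(y_0)$. Since $y_1$ minimizes $e_a$ over this set, no such pit has lower energy than $y_1$. Proposition S3 gives $j\le L_*$, and so $j\le L$. It also gives $j\le1$ if the pursuit arrives at its aim.

By induction, every level-$k$ leg in the execution takes at most $H(ML)^k$ steps. In the arrival-only hierarchy every call arrives, and the bound becomes $HM^k$. The top-level pursuit arrives in both hierarchies, so it has at most one leg. ∎

**Proposition S5 (One environment for all encoders).** *There is a finite environment that contains a clean homogeneous ladder for every encoder.*

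*Proof.* By Ramsey's theorem there is a number $T$, independent of the encoder, such that every sequence of $T$ states has a homogeneous subsequence of length $m$. Take $T$ ordered layers of $w$ states each, so that $N=Tw$. We let $w\to\infty$ with all other parameters fixed.

A *random ladder* chooses $m$ layers uniformly at random and one uniform state from each, in layer order. Draw $G=\lceil w\ln^2w\rceil$ independent ladders, and let the environment be the union of their edges. Put $\alpha=1/\binom Tm$.

*Every encoder has many homogeneous ladders.* Fix an encoder. A random ladder can be drawn by choosing one state in every layer and then choosing $m$ of the layers. By the definition of $T$, it is homogeneous with probability at least $\alpha$. By the Chernoff bound, fewer than $\alpha G/2$ of the ladders are homogeneous with probability at most $e^{-\alpha G/8}$.

All colors are determined by the signs of $N^{O(1)}$ polynomials of bounded degree in the $nN$ coordinates of the encoder. These are the linear forms, the differences of squared distances and the minors described above. By the sign-pattern bound, encoders induce only $e^{O(w\ln w)}$ colorings. Since $G\ge w\ln^2w$, a union bound shows that, with probability $1-o(1)$, every encoder has at least $\alpha G/2$ homogeneous ladders.

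*Almost all ladders are clean.* Fix the index of one ladder, and let $\Gamma$ be the union of the others. Within its own edges, the ladder has only one path from $c_0$ to $c_R$. A second path must therefore use an edge that is not in the ladder. Take the part of that path that contains this edge and runs between consecutive visits to the ladder's states. It is a path in $\Gamma$ between two distinct states of the ladder.

The number of ladders through a given state is binomial with mean at most $\ln^2w+1$. With probability $1-o(1)$, no state lies in more than $\ln^3w$ ladders of $\Gamma$. Every edge goes to a later layer, so each state then reaches at most $(1+m\ln^3w)^T$ states in $\Gamma$.

Given its layers, the states of the fixed ladder are uniform and independent of each other and of $\Gamma$. The probability that it is not clean is thus at most

$$\frac{m^2(1+m\ln^3w)^T}{w}+o(1)=o(1).$$

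By Markov's inequality, fewer than $\alpha G/2$ ladders fail to be clean, with probability $1-o(1)$.

For large $w$, some draw has both properties. In that environment, every encoder has a homogeneous ladder that is clean. ∎

*Proof of Theorem 2.* Take the environment of Proposition S5, any encoder, and a clean homogeneous ladder for it. Cleanness gives $D(c_0,c_i)=i$. By Proposition S4, the free hierarchy misses $c_R$, and the arrival-only hierarchy misses $c_i$ for $i=HM^K+1\le R$. ∎

### A.4 Frozen Encoders

*Proof of Theorem 3(i).* For $x\in\{\pm1\}^n$ and $a\in[-1,1]^n$,

$$\|x-a\|_1=n-\langle x,a\rangle,\qquad \|x-a\|_2^2=n+\|a\|_2^2-2\langle x,a\rangle .$$

Both energies therefore decrease as $\langle x,a\rangle$ increases.

Fix an itinerary $s_1,\dots,s_\ell$ with $\ell\le L$, and let $X$ be the $n\times\ell$ matrix with columns $E(s_i)$. Then $X^\top X$ is a sum of $n$ independent positive semidefinite matrices with norm $\ell$ and mean $I$. By the matrix Chernoff bound, $\lambda_{\min}(X^\top X)>n/2$ except with probability $\ell e^{-n/(8L)}$. On this event, set

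$$a=X(X^\top X)^{-1}v,\qquad v_i=1+i/L .$$

Then $\langle E(s_i),a\rangle=1+i/L$, and

$$\|a\|_2^2=v^\top(X^\top X)^{-1}v\le 8L/n\le1 .$$

In particular, $a\in[-1,1]^n$.

The latent of any other state $s$ is independent of $a$. Hoeffding's inequality gives $\Pr[\langle E(s),a\rangle\ge1\mid X]\le e^{-n/(16L)}$. So $a$ spells the itinerary, with $\ell_1$ margins at least $1/L$, except with probability

$$\ell e^{-n/(8L)}+(N-\ell)e^{-n/(16L)}\le Ne^{-n/(16L)}\le N^{-4}.$$

A union bound over the at most $N^3$ itineraries leaves failure probability at most $1/N$. When all one-term sequences are spelled, $E$ is injective. Proposition S1 now gives the radius. ∎

*Proof of Theorem 3(ii).* Choose a uniformly random sequence $c_0,\dots,c_{r+1}$ of distinct states as a directed corridor. Make every other state an absorbing pit, with an edge to it from every corridor state. Fix an encoder.

We first count the open balls $\{s:e_a(s)<\rho\}$. For the Euclidean norm, the bound on affine families gives at most $(N+1)^{n+1}$. For $\ell_1$, the coordinates of the latents cut the space of aims into at most $(N+1)^n$ boxes, and on each box every $e_a(s)-\rho$ is affine in $(a,\rho)$. In both cases there are at most $(N+1)^{2n+1}$ balls.

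A fixed set of at least $4n+2$ states contains no pit with probability at most

$$\big((r+2)/N\big)^{4n+2}\le(4N)^{-(2n+1)}.$$

So, except with probability $2^{-(2n+1)}\le1/8$, every ball without a pit has at most $4n+1$ states.

For each state, fix one nearest other state in latent distance. The one assigned to $g=c_{r+1}$ is a pit except with probability $(r+2)/N\le1/8$.

Assume that both events hold and that $\pi_K$ reaches $g$ from $c_0$. The execution follows the corridor. For any pursuit in it, with aim $a$ and legs ending at $y_1,\dots,y_j$, all pits were available as outcomes of the first leg. The ball $\{s:e_a(s)<e_a(y_1)\}$ therefore has no pit. It contains $y_2,\dots,y_j$, so $j\le4n+2$.

At the top level, $y_1$ is at least as close to $g$ as the nearest pit. Only $g$ can have lower energy, so there are at most two legs. The execution thus has at most $2H(M(4n+2))^K=r$ steps, which contradicts $D(c_0,g)=r+1$. ∎

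### A.5 Hindsight

**Proposition S6 (Idempotence removes the gain).** *If a free hierarchy satisfies (4) for all $1\le k\le K$, then an arrival-only hierarchy with the same encoder and a suitable tie rule has the same landing map at every level.*

*Proof.* The two hierarchies share Level 0. Suppose their landing maps agree at level $k-1$, so that they share $P_k$. In any free plan of level $k$, replace each aim $a_i$ by $E(z_i)$. By (4), the rollout (2) is unchanged, and every call now arrives. The two hierarchies therefore have the same sets $O_k(z)$. Let the arrival-only planner select the rewritten form of the plan that the free planner selects. Their legs end at the same states, so their landing maps agree at level $k$. ∎
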